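\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Recovering the basic neighborhood in variable range Markov random fields: a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The basic neighborhood of a site in a variable range Markov random field can be estimated from independent observations by penalized maximum likelihood. A theorem of Bianchi, Giolo, Soler and Leonardi states that this estimator is eventually almost surely correct. In this paper we give a short, self-contained proof, valid for every penalty constant and without any positivity condition. It rests on the fact that a smooth non-negative function vanishes to second order at its zeros. The only probabilistic estimate needed is a fourth moment bound for coin tossing. We also show by an example that one comparison in the original proof fails; the new proof does not use it.
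\end{abstract}

\section{Introduction}

In a variable range Markov random field, the conditional law of each variable is determined by a finite stretch of sites around it, whose extent may change from site to site. \citet{bianchi2013} used these fields to describe the dependence among genetic markers. They estimated the extent of the dependence by penalized maximum likelihood, and their main theorem is the strong consistency of this estimator.

In this paper we obtain the theorem from a single limit. The log-likelihood lost by conditioning on a candidate neighborhood, instead of on all the other observed sites, equals $nF(\hat p_n)$. Here $\hat p_n$ is the empirical distribution of the sample and $F$ is a smooth non-negative function, which vanishes at the true distribution exactly when the candidate is large enough. A zero of $F$ is a minimum, so $F$ has no linear term there. As a consequence, the loss divided by $\log n$ tends either to $0$ or to $\infty$, and the penalty selects the smallest candidate for which it tends to $0$.

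Strong consistency of penalized likelihood criteria is usually derived from the law of the iterated logarithm, see for example \citet{hannan1979} for autoregressions and \citet{nishii1988}, who combines it with Taylor expansions in regular parametric models. Penalized empirical entropies were studied by \citet{suzuki1997}. \citet{bianchi2013} apply the law of the iterated logarithm to each empirical conditional probability, bound a divergence by a chi-square distance, and treat overestimation and two kinds of underestimation separately. The closest later works have a similar plan. \citet{leonardi2019} allow the set of observed sites to grow and, using a martingale deviation bound, obtain almost sure consistency for large penalty constants. \citet{leonardi2023} estimate a whole graph from mixing data, for any penalty constant, again through the law of the iterated logarithm. The proof given here needs no law of the iterated logarithm, no deviation bound for conditional probabilities and no chi-square bound. It involves no parametrization or information matrix, and no derivative is ever computed.

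The ingredients are known, and our contribution is the way they are put together. The comparison with the largest candidate is used for underestimation in the last two papers cited. The quadratic behavior of a log-likelihood ratio goes back to \citet{wilks1938}, and the vanishing gradient of the conditional mutual information is familiar in independence testing, see \citet{kubkowski2021} and \citet{lazecka2022}. Our estimate for coin tossing combines Cantelli's fourth moment computation with Kolmogorov's first passage argument.

Section~\ref{sec:model} recalls the model and the estimator and states the theorem. Section~\ref{sec:example} contains an example concerning the original proof, which is not needed afterwards. The proof occupies Section~\ref{sec:proof}.

\section{Variable range Markov random fields}\label{sec:model}

Let $(X_j)_{j\in\Z}$ be random variables with values in a finite alphabet $A$, where $|A|\geq2$. For $\Delta\subset\Z$ we write $X_\Delta=(X_j)_{j\in\Delta}$, and for integers $l,r\geq0$ we put
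\[
\Delta_{l,r}=\{j\in\Z\colon -l\leq j\leq r,\ j\neq0\}.
\]
We call $(l,r)$ a \emph{Markov pair} for site $0$ if, for all $L\geq l$, $R\geq r$ and $a\in A$,
\begin{equation}\label{markov}
\P(X_0=a\mid X_{\Delta_{L,R}})=\P(X_0=a\mid X_{\Delta_{l,r}})\quad\text{almost surely.}
\end{equation}
The process is a \emph{variable range Markov random field} if every site has such a pair, with the sets translated accordingly. Sites are treated one at a time, so we only consider site $0$.

Following \citet{bianchi2013}, we take $l_0$ and $r_0$ to be the smallest integers satisfying \eqref{markov}: the pair $(l_0,r_0)$ is Markov, and every Markov pair has $l\geq l_0$ and $r\geq r_0$. The set $\Delta_{l_0,r_0}$ is the \emph{basic neighborhood} of the site.

Fix $L_0\geq l_0$ and $R_0\geq r_0$, and put $W=\Delta_{L_0,R_0}$. A \emph{candidate} is a pair $(l,r)$ with $0\leq l\leq L_0$ and $0\leq r\leq R_0$.

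\begin{remark}\label{window}
A candidate is a Markov pair if and only if \eqref{markov} holds for $(L,R)=(L_0,R_0)$ and all $a\in A$. To see that this suffices, take any $L\geq l$, $R\geq r$ and let $V=W\cup\Delta_{L,R}$. Then, almost surely,
\[
\P(X_0=a\mid X_V)=\P(X_0=a\mid X_W)=\P(X_0=a\mid X_{\Delta_{l,r}}),
\]
where the first equality holds because $(l_0,r_0)$ is Markov. Taking conditional expectations given $X_{\Delta_{L,R}}$ yields \eqref{markov}.
\end{remark}

Let $p$ be the law of $(X_{-L_0},\dotsc,X_{R_0})$. We observe independent configurations $x^{(1)},x^{(2)},\dotsc$ with law $p$, and we denote the empirical distribution of the first $n$ by
\[
\hat p_n(x)=\frac1n\sum_{i=1}^n\mathbf 1\{x^{(i)}=x\},\qquad x\in A^{W\cup\{0\}}.
\]
For any non-negative function $q$ on $A^{W\cup\{0\}}$ and any $\Delta\subset W$ we write
\[
q(x_\Delta)=\sum_{y\colon y_\Delta=x_\Delta}q(y),\qquad
q(a|x_\Delta)=\frac1{q(x_\Delta)}\sum_{y\colon y_\Delta=x_\Delta,\ y_0=a}q(y).
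\]
The second expression is defined when $q(x_\Delta)>0$, and it is then a probability distribution in $a$, whatever the total mass of $q$. The maximum conditional likelihood of a candidate is
\begin{equation}\label{lik}
\hat\P_{l,r}=\prod_{i=1}^n\hat p_n\bigl(x^{(i)}_0\big|x^{(i)}_{\Delta_{l,r}}\bigr).
\end{equation}

\begin{definition}
For $c>0$, the estimator $(\hat l_n,\hat r_n)$ is any candidate that maximizes
\begin{equation}\label{pml}
\log\hat\P_{l,r}-c\,|A|^{l+r}\log n .
\end{equation}
\end{definition}

We use natural logarithms. Taking either logarithm in \eqref{pml} to base $|A|$ only changes the value of $c$. The following result is Theorem~2.4 of \citet{bianchi2013}.

\begin{theorem}\label{main}
For every $c>0$, with probability one, $(\hat l_n,\hat r_n)=(l_0,r_0)$ for all sufficiently large $n$. In particular $\Delta_{\hat l_n,\hat r_n}=\Delta_{l_0,r_0}$ for all such $n$.
\end{theorem}

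\section{An example with non-nested neighborhoods}\label{sec:example}

A candidate may be too long on one side and too short on the other, say $l>l_0$ and $r<r_0$. The original proof discards it by asserting that its score \eqref{pml} is eventually below that of $(l_0,r)$. This can fail, because a superfluous site on the left may carry information about an omitted site on the right.

Take $A=\{0,1\}$ and let $X_1$ be a fair bit. Let $X_0$ and $X_{-1}$ be copies of $X_1$, each flipped independently with probability $1/4$, and put independent fair bits at all other sites. Then $(l_0,r_0)=(0,1)$. However, $X_0$ and $X_{-1}$ agree with probability $5/8$, so almost surely
\[
\frac1n\bigl(\log\hat\P_{1,0}-\log\hat\P_{0,0}\bigr)\longrightarrow\frac58\log\frac54+\frac38\log\frac34>0 .
\]
Thus $(1,0)$ eventually scores higher than $(l_0,0)=(0,0)$, for every $c$. The theorem itself is unaffected, and in the proof below such candidates require no separate treatment.

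\section{Proof of Theorem~\ref{main}}\label{sec:proof}

Let $S=\{x\colon p(x)>0\}$. We regard the points of the open set $U=(0,\infty)^S$ as functions on $A^{W\cup\{0\}}$ that vanish outside $S$. In this way $p\in U$, even if some configurations have probability zero.

\begin{definition}
The \emph{loss} of a candidate $(l,r)$ is the function
\[
F_{l,r}(q)=\sum_{x\in S}q(x)\log\frac{q(x_0|x_W)}{q(x_0|x_{\Delta_{l,r}})},\qquad q\in U.
\]
\end{definition}

\begin{lemma}\label{loss}
The function $F_{l,r}$ is smooth and non-negative on $U$. Moreover, $F_{l,r}(p)=0$ if and only if $(l,r)$ is a Markov pair.
\end{lemma}

\begin{proof}
Each conditional probability in the definition is a ratio of non-empty sums of coordinates of $q$, so $F_{l,r}$ is smooth. Grouping the terms according to $x_W$ gives
\[
F_{l,r}(q)=\sum_{x_W\colon q(x_W)>0}q(x_W)\,D\bigl(q(\cdot|x_W)\,;\,q(\cdot|x_{\Delta_{l,r}})\bigr),
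\]
where $D(P;Q)=\sum_{a\colon P(a)>0}P(a)\log\frac{P(a)}{Q(a)}$. By Jensen's inequality, $D(P;Q)\geq0$ for probability distributions $P$ and $Q$, with equality if and only if $P=Q$. Hence $F_{l,r}\geq0$, and the last assertion follows from Remark~\ref{window}.
\end{proof}

Next we bound the Euclidean distance from $\hat p_n$ to $p$. A crude rate is enough.

\begin{proposition}\label{rate}
Almost surely, $\dfrac{n}{\log n}\,\|\hat p_n-p\|^2\to0$.
\end{proposition}

\begin{proof}
Fix one of the finitely many configurations $x$ and let $Z_n=n(\hat p_n(x)-p(x))$. This is a sum of $n$ independent centered variables bounded by $1$ in absolute value. Expanding the fourth power gives $\E Z_N^4\leq N+3N(N-1)\leq3N^2$.

For $t>0$ and $j\leq N$, let $B_j$ be the event that $j$ is the first index with $|Z_j|\geq t$. By convexity $Z_N^4\geq Z_j^4+4Z_j^3(Z_N-Z_j)$, and $Z_N-Z_j$ is centered and independent of $Z_j^3\mathbf 1_{B_j}$. Therefore $\E(Z_N^4\mathbf 1_{B_j})\geq t^4\,\P(B_j)$, and summing over $j$ we get
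\[
\P\Bigl(\max_{j\leq N}|Z_j|\geq t\Bigr)\leq\frac{3N^2}{t^4}.
\]
For $N=2^k$ and $t^2=2^kk^{2/3}$ the bound is $3k^{-4/3}$, which is summable. By the Borel--Cantelli lemma, almost surely $Z_n^2<2nk^{2/3}$ for all large $k$ and all $2^{k-1}<n\leq2^k$. Thus $n(\hat p_n(x)-p(x))^2=O\bigl((\log n)^{2/3}\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
With probability one, all the observations lie in $S$ and the limit in Proposition~\ref{rate} holds. Fix such a realization. Then $\hat p_n\to p$, so $\hat p_n\in U$ for large $n$, and \eqref{lik} gives
\[
\log\hat\P_{L_0,R_0}-\log\hat\P_{l,r}=nF_{l,r}(\hat p_n).
\]
The first term does not depend on $(l,r)$. Hence maximizing \eqref{pml} is the same as minimizing
\[
T_n(l,r)=\frac{n}{\log n}\,F_{l,r}(\hat p_n)+c\,|A|^{l+r}.
\]

If $F_{l,r}(p)>0$, then $T_n(l,r)\to\infty$ by continuity. If $F_{l,r}(p)=0$, then by Lemma~\ref{loss} the point $p$ minimizes the smooth function $F_{l,r}$ on the open set $U$. The gradient therefore vanishes at $p$, and Taylor's formula and Proposition~\ref{rate} give
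\[
F_{l,r}(\hat p_n)=O\bigl(\|\hat p_n-p\|^2\bigr)=o\Bigl(\frac{\log n}{n}\Bigr).
\]
By the last assertion of Lemma~\ref{loss}, we have shown that
\begin{equation}\label{limit}
\lim_{n\to\infty}T_n(l,r)=
\begin{cases}
c\,|A|^{l+r}&\text{if $(l,r)$ is a Markov pair,}\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
This limit has $(l_0,r_0)$ as its unique minimizer. Since there are finitely many candidates, the same is true of $T_n$ for all large $n$.
\end{proof}

\section*{Discussion}

We proved the consistency of the neighborhood estimator by finding the limit \eqref{limit} of the rescaled criterion. The minimality of $(l_0,r_0)$ was used only after this limit was found, so the argument also covers fields with no smallest Markov pair. An example is a field in which $X_{-1}=X_0=X_1$ is a fair bit \citep[Example~2.1]{leonardi2019}. Provided that some candidate is Markov, \eqref{limit} shows that the estimator is eventually almost surely a Markov candidate with the least value of $l+r$.

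The independence of the observations entered only through Proposition~\ref{rate}. The proof therefore applies to any sequence of observations with marginal law $p$, and with any positive sequence $\lambda_n=o(n)$ in place of $\log n$, as long as $n\|\hat p_n-p\|^2=o(\lambda_n)$ almost surely. On the other hand, the constant in Taylor's formula depends on $p$ and on $W$. Sets of observed sites that grow with $n$, as in \citet{leonardi2019}, are outside the scope of Theorem~\ref{main} and would require uniform estimates.

\end{document}
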